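# Lower complexity bounds for three-dimensional elliptic boundary control with partial observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of the Laplace equation on a cube, discretized by tensor product finite elements with $N$ nodes on the controlled face. The state is observed in an arbitrary subset of these nodes. We show that any $n\times n$ integer matrix can be encoded in this subset, with $N=n^2$ up to logarithmic factors. Hence a solver of cost $N^\gamma$, up to logarithms of $N$, the accuracy and the regularization parameter $\alpha$, would solve dense linear systems in about $n^{2\gamma}$ operations. If it admits control bounds, it would also solve dense linear programs at this cost. For boundary concentrated tensor product elements we prove two further results. Computing blocks of order $\sqrt N$ of the solution operator reduces to and from matrix multiplication. Moreover, for $h^4\le\alpha\le h^2$ there are control and observation sets for which every preconditioner with the low-rank structure of multilevel methods leaves a condition number of at least $h\alpha^{-1/2}$, up to logarithms. The sets in all lower bounds vary on the scale of the mesh.

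**Keywords:** optimal boundary control, boundary concentrated finite elements, partial observation, complexity, robust preconditioning

## 1 Introduction

We study the cost of solving discretizations of the following problem: Minimize

$$\frac12\int_{\Gamma_O}(y-y_d)^2\,dS+\frac\alpha2\int_{\Gamma_2}u^2\,dS \tag{1.1}$$

subject to

$$-\Delta y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_1,\qquad \partial_ny=u\ \text{ on }\Gamma_2, \tag{1.2}$$

and to the bounds

$$u_a\le u\le u_b\quad\text{on }\Gamma_2. \tag{1.3}$$

The state $y$ is observed on a set $\Gamma_O\subset\Gamma_2$.

Beuchler, Pechstein and Wachsmuth [4] discretized planar problems of this type, with $\Gamma_O=\Gamma_2$, by the boundary concentrated finite element method of Khoromskij and Melenk [15]. Distributed observation was treated in [3]. Using the nested dissection solver of [14], it is shown in [4] that a semi-smooth Newton step costs $\mathcal O(N\log^8N)$ operations, where $N$ is proportional to the number of boundary nodes. This count depends only on the sparsity pattern. It is therefore insensitive to $\alpha$, to the active set and to a restriction of the observation. The three-dimensional case is left open in [4]. The question we address is whether an equally robust solver of almost optimal complexity can exist there.

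Several positive results are known for related problems. Preconditioners that are robust in $\alpha$ are available for distributed control with full observation [22] and with limited observation [19]. Preconditioning with both control and observation restricted is studied in [11, 13]. Inverses of elliptic stiffness matrices have hierarchical low-rank structure even for rough coefficients [2]. Bound constraints can be handled in almost linear time if the Hessian is a graph Laplacian [6] or if the problem has small treewidth [10].

In the opposite direction, Kyng and Zhang [17] showed that several classes of structured linear systems, among them planar truss systems, are as hard as general ones. Ding, Kyng and Zhang [9] proved a corresponding result for two-commodity flow and linear programming. We adopt their notion of hardness. In those reductions the network is built for the given matrix. In our setting the domain, the equation and the type of mesh are fixed, and the control-to-state matrix couples all pairs of nodes.

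Let $\Omega$ be the unit cube and $\Gamma_2$ one of its faces. We use the tensor product spaces of Section 2 and nodal quadrature in (1.1). Suppressing logarithmic factors, our results are as follows.

1. If the Newton systems can be solved in $N^\gamma$ operations for all $\alpha$ and all control and observation sets, then dense linear systems of order $n$ can be solved in $n^{2\gamma}$ operations. A solver for the constrained problem gives the same bound for dense linear programs. So does a solver for full observation and $\alpha=1$ that admits both control and state bounds (Theorem 4.1).
2. For boundary concentrated spaces, blocks of order $\sqrt N$ of the solution operator can be computed in $N^{\omega/2}$ operations, where $\omega$ is an exponent of matrix multiplication. Conversely, $N^\gamma$ operations for this task give integer matrix multiplication in $n^{2\gamma}$ operations (Theorem 4.3).
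3. For the same spaces and $h^4\le\alpha\le h^2$, no preconditioner with the rank structure of multilevel methods or $\mathcal H$-matrices achieves a condition number below $h\alpha^{-1/2}$ for all control and observation sets (Theorem 4.5). This needs no hypothesis from complexity theory.

To our knowledge, no method for general dense linear systems or linear programs has an exponent below that of matrix multiplication, cf. [7]. A robust three-dimensional solver of almost optimal complexity would give both problems the exponent 2.

The main difficulty is the nonlocality of the control-to-state map, whose slowly decaying kernel couples all parts of any circuit drawn on $\Gamma_2$. We therefore let the signals modulate a wave of length $4h$. On such wave packets the map is local up to an exponentially small error. By reflection symmetry, its values on four sublattices measure the envelope, its two first differences and its mixed difference. These four measurements suffice to build an arbitrary matrix.

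Section 2 introduces the discrete problems, and Section 3 constructs the embedding. The three theorems are proved in Section 4, and their scope is discussed in Section 5.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_O$ for its restriction to an index set $O$. Distances between nodes are measured in the maximum norm. The letters $c,C$ denote positive constants independent of the mesh and the data. Operations are arithmetic operations and comparisons.

## 2 Model Problem and Optimality Conditions

### 2.1 Model Problem

Let $\Omega=(0,1)^3$, $\Gamma_2=(0,1)^2\times\{0\}$ and $\Gamma_1=\partial\Omega\setminus\Gamma_2$. For even $M$ put $h=1/M$, $\mathcal N=\{1,\dots,M-1\}^2$ and $N=|\mathcal N|$. Let $U_h$ consist of the continuous, piecewise bilinear functions on the uniform mesh of $\Gamma_2$ that vanish on its boundary. We identify $U_h$ with $\mathbb R^{\mathcal N}$. The state space is $V_h=U_h\otimes Z_h$, where $Z_h$ is an $m$-dimensional subspace of $\{z\in H^1(0,1):z(1)=0\}$. Set

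$$g(\tau)=\max_{0\ne z\in Z_h}\frac{z(0)^2}{\|z'\|_{L_2}^2+\tau\|z\|_{L_2}^2}.$$

One evaluation of $g$ amounts to a one-dimensional Galerkin solve.

**Assumption 2.1.** *The space $Z_h$ contains $\max(1-x_3/h,0)$, and $g(6h^{-2})$ can be computed in $\mathcal O(N)$ operations.*

This is assumed throughout. Piecewise linear functions on the uniform grid satisfy it and give the trilinear $h$-version. Another admissible choice is the geometric mesh $0,h,2h,4h,\dots,1$ with linearly increasing degrees, as in [1]. Then $m=\mathcal O(\log^2N)$, and we call $V_h$ *boundary concentrated*.

For $u\in U_h$ let $y\in V_h$ solve $\int_\Omega\nabla y\cdot\nabla v=\int_{\Gamma_2}uv$ for all $v\in V_h$, and write $Gu=y|_{\Gamma_2}$. Up to the factor $h^2/2$, nodal quadrature turns (1.1) into

$$J(u)=\|Gu-y_d\|_O^2+\alpha\|u\|^2,\qquad O\subset\mathcal N.$$

We consider three problems.

- $(P_h)$: Minimize $J$ subject to $u_a\le u\le u_b$.
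- $(L_h)$: Minimize $J$ over the space $\mathbb R^I$ of vectors supported in a given set $I\subset\mathcal N$.
- $(S_h)$: Solve $(P_h)$ with $O=\mathcal N$, $\alpha=1$ and additional bounds $y_a\le Gu\le y_b$.

The optimality condition of $(L_h)$ is

$$Hu=G_{OI}^\top y_d,\qquad H=\alpha+G_{OI}^\top G_{OI}. \tag{2.1}$$

The matrix $H$ is also that of a semi-smooth Newton step for $(P_h)$ with inactive set $I$, cf. [4, Section 4.1].

**Definition 2.2.** An *$\varepsilon$-solution* of $(P_h)$ or $(L_h)$ is an admissible $u$ with $J(u)\le\min J+\varepsilon$. For a feasible instance of $(S_h)$ we only require that $u$ obeys the control bounds and violates the state bounds by at most $\varepsilon$. An algorithm has *exponent* $\gamma\ge1$ if it returns an $\varepsilon$-solution within $CN^\gamma\log^C(NK/\varepsilon)$ operations whenever the data are bounded by $K\ge2$ and $K^{-1}\le\alpha\le1$.

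### 2.2 The control-to-state matrix

Let $E$ be the tridiagonal matrix of order $M-1$ with zero diagonal and off-diagonal entries $1/2$. Let $E_1,E_2$ denote its action in the two directions of $\mathcal N$. Their joint spectrum $\Sigma\subset(-1,1)^2$ is invariant under sign changes of either coordinate. We abbreviate $f(\mathbf E)=f(E_1,E_2)$ and put

$$\lambda(t)=\frac{6(1-t)}{2+t},\qquad \sigma(t_1,t_2)=g\big(h^{-2}(\lambda(t_1)+\lambda(t_2))\big).$$

**Lemma 2.3.** *We have $G=\sigma(\mathbf E)$ and $0<\sigma\le1$ on $\Sigma$. There is an absolute constant $\rho\in(0,1/2]$ such that $\sigma$ is holomorphic near the polydisc $|t_1|,|t_2|\le\rho$ and satisfies there*

$$\operatorname{Re}\partial^\beta\sigma\ge ch,\qquad|\partial^\beta\sigma|\le Ch\qquad\text{for all }\beta\in\{0,1\}^2. \tag{2.2}$$

*Proof.* Choose an $L_2$-orthonormal basis $(z_l)$ of $Z_h$ that diagonalizes the stiffness matrix, with eigenvalues $\mu_l>0$. With $w_l=z_l(0)^2$, the Cauchy–Schwarz inequality gives

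$$g(\tau)=\sum_{l=1}^m\frac{w_l}{\tau+\mu_l}. \tag{2.3}$$

The tangential stiffness and mass matrices in one dimension are $2h^{-1}(1-E)$ and $\frac h3(2+E)$. Their quotient is $h^{-2}\lambda(E)$, and its $j$-th eigenvalue is at least $\pi^2j^2$. Expanding the state in the $z_l$ yields $G=\sigma(\mathbf E)$. From $z(0)^2\le2\|z\|_{L_2}\|z'\|_{L_2}$ we get $g(\tau)\le\tau^{-1/2}$, so $\sigma\le1$ on $\Sigma$.

Let $a_j=h^2\sum_lw_l(1+h^2\mu_l)^{-j}$. The hat function in Assumption 2.1 gives $3h/4\le g(h^{-2})=a_1\le h$. Moreover,

$$3a_2\ge g(h^{-2})-g(4h^{-2})\ge h/4,\qquad a_3\ge a_2^2/a_1 .$$

Thus $ch\le a_3\le a_2\le a_1\le h$. Now

$$\partial^\beta\sigma(t)=h^2\sum_l\frac{|\beta|!\,w_l\prod_j(-\lambda'(t_j))^{\beta_j}}{(\lambda(t_1)+\lambda(t_2)+h^2\mu_l)^{1+|\beta|}} .$$

Since $\lambda(0)=3$ and $\lambda'(0)=-9/2$, all summands are nonnegative at $t=0$, and $\partial^\beta\sigma(0)$ is comparable to $a_{1+|\beta|}$. For small $\rho$, independent of $h^2\mu_l\ge0$, each summand differs from its value at $0$ by at most half of that value. This proves (2.2). $\square$

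## 3 Wave packets, embedding of a matrix

### 3.1 Localization

The *class* of a node $i$ is $i\bmod2\in\{0,1\}^2$. Let $I_0$ be the set of nodes of class $0$. For $\beta\in\{0,1\}^2$ define

$$\sigma^\beta(t)=\frac14\sum_{\epsilon\in\{\pm1\}^2}\epsilon^\beta\sigma(\epsilon_1t_1,\epsilon_2t_2).$$

Then $\sigma=\sum_\beta\sigma^\beta$. On $\Sigma$ we have $|\sigma^\beta|\le1$, and $\sigma^\beta$ agrees there with a polynomial of parity $\beta$. Since $E_j$ changes the parity of $i_j$, we obtain

$$\sigma^\beta(\mathbf E)u\ \text{ is the restriction of }Gu\text{ to the nodes of class }\beta,\qquad u\in\mathbb R^{I_0}. \tag{3.1}$$

For an integer $k\ge1$ we use the filter $\varphi(t)=(1-t_1^2)^k(1-t_2^2)^k$.

**Lemma 3.1.** *There is an absolute rational constant $\theta\in(0,1)$ with the following property. Put*

$$\delta=h^{-1}\theta^k .$$

*There are polynomials $p_\beta,q_\beta$, even and of degree at most $3k$ in each variable, such that $q_0(0)=\sigma(0)$ and, on $\Sigma$,*

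$$|\sigma^\beta\varphi-t^\beta q_\beta|\le C\delta,\qquad|t^\beta\varphi-p_\beta\sigma^\beta|\le C\delta,\qquad|p_\beta|\le Ch^{-1}. \tag{3.2}$$

*Proof.* The function $f=\sigma^\beta/t^\beta$ is holomorphic on the polydisc and even in each variable. It is an average of values of $\partial^\beta\sigma$: over $\pm t_j$ if $\beta_j=0$, and over the segment $[-t_j,t_j]$ if $\beta_j=1$. Hence $ch\le|f|\le Ch$ by (2.2).

Let $\tilde q$ and $\tilde p$ be the Taylor polynomials of $f$ and $1/f$ of degree $\ell\le k$ in each variable. Set $q_\beta=\varphi\tilde q$ and $p_\beta=\varphi\tilde p$. For $|t|_\infty\le\rho/2$, Cauchy's estimates give

$$|f-\tilde q|\le Ch2^{-\ell},\qquad|1/f-\tilde p|\le Ch^{-1}2^{-\ell}.$$

At all other points of $\Sigma$ we have $|\tilde p|+|\tilde q|\le Ch^{-1}\rho^{-2\ell}$ and $\varphi\le(1-\rho^2/4)^k$. Take $\ell=\lfloor ck\rfloor$ with $c$ so small that $\rho^{-2c}(1-\rho^2/4)<1$. Then (3.2) holds in both regions. $\square$

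### 3.2 Wave packets

Let $16k(T+1)\le M$. An *array* is a function $\Psi$ on $\{1,\dots,T\}^2$. A *cell* is a pair $(v,\beta)$ such that $v$ and $v+\beta$ lie in this grid. It is a vertex, an edge or a square according to $|\beta|=0,1,2$. We write $D^\beta\Psi(v)$ for the corresponding forward difference, with $D^0\Psi=\Psi$.

The vertex $v$ is represented by the node $16kv$ and by the *block* of nodes $i$ with $-8k<i_j-16kv_j\le8k$ for $j=1,2$. We use three node sets:

- $I_v$ consists of the nodes of $I_0$ within distance $2k$ of $16kv$.
- $Q_{v,\beta}$ consists of the nodes of class $\beta$ in the possibly degenerate rectangle with corners $16kv$ and $16k(v+\beta)$.
- $O_{v,\beta}$ consists of the nodes of class $\beta$ within distance $3k$ of $Q_{v,\beta}$.

The carrier wave is $s(i)=\cos(\pi i_1/2)\cos(\pi i_2/2)$. It equals $\pm1$ on $I_0$ and vanishes elsewhere. Let $\bar\Psi$ equal $\Psi(v)$ on the block of $v$ and zero outside all blocks. Define

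$$W\Psi=\varphi(\mathbf E)(s\bar\Psi)\in\mathbb R^{I_0},\qquad(Ru)(v)=(\varphi(\mathbf E)u)(16kv).$$

**Lemma 3.2.** *Let $\Psi$ be an array, $u\in\mathbb R^{I_0}$ and $(v,\beta)$ a cell. Let $b\in\mathbb R$, with $b=0$ if $\beta\neq0$.*

*(i) We have $\|W\Psi\|\le8k\|\Psi\|$, $\|W\Psi\|_\infty\le\|\Psi\|_\infty$, and $sW\Psi=\Psi(v)$ on $I_v$. The number $(Ru)(v)$ is a convex combination of the values of $su$ on $I_v$.*

*(ii) If $D^\beta\Psi(v)=b$, then $\|GW\Psi-b\sigma(0)s\|_{O_{v,\beta}}\le Ck\delta\|\Psi\|$.*

*(iii) It holds that*

$$|D^\beta(Ru)(v)-b|\le Ckh^{-1}\|Gu-b\sigma(0)s\|_{O_{v,\beta}}+Ch^{-3}\delta(\|u\|+|b|).$$

*Proof.* Extend grid functions by zero and let $\nabla_j\psi(i)=\psi(i+e_j)-\psi(i-e_j)$. Since $s(i+2e_j)=-s(i)$,

$$(1-E_j^2)(s\psi)(i)=\tfrac14s(i)\big(\psi(i-2e_j)+2\psi(i)+\psi(i+2e_j)\big), \tag{3.3}$$

$$\mathbf E^\beta(s\psi)(i)=\pm2^{-|\beta|}\nabla^\beta\psi(i)\qquad\text{for }i\text{ of class }\beta. \tag{3.4}$$

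Part (i) follows from (3.3), from $0\le\varphi\le1$ on $\Sigma$, and from $\|s\bar\Psi\|=8k\|\Psi\|$.

(ii) By (3.1) and (3.2), the restriction of $GW\Psi$ to class $\beta$ equals $q_\beta(\mathbf E)\mathbf E^\beta(s\bar\Psi)$ up to an error of norm at most $Ck\delta\|\Psi\|$. On $O_{v,\beta}$ this expression involves $\bar\Psi$ only within distance $6k+1<8k$ of $Q_{v,\beta}$. These nodes lie in the blocks of the vertices of the cell.

If $\beta\ne0$, every value of $\nabla^\beta\bar\Psi$ that occurs is either $0$ or $D^\beta\Psi(v)=0$. The expression then vanishes by (3.4). If $\beta=0$, then $s\bar\Psi=bs$ at these nodes. As $E_js=0$, the expression equals $bq_0(0)s=b\sigma(0)s$.

(iii) First let $b=0$. Write $\varphi(\mathbf E)u=s\psi$, so that $(Ru)(v)=\psi(16kv)$. Telescoping and (3.4) give

$$|D^\beta(Ru)(v)|=\Big|\sum_{i\in Q_{v,\beta}}\nabla^\beta\psi(i)\Big|\le Ck\,\|\mathbf E^\beta\varphi(\mathbf E)u\|_{Q_{v,\beta}} .$$

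By (3.2) we may replace the last vector by $p_\beta(\mathbf E)\sigma^\beta(\mathbf E)u$ at the expense of $C\delta\|u\|$. By (3.1), its values on $Q_{v,\beta}$ depend only on $Gu$ on $O_{v,\beta}$. Therefore

$$|D^\beta(Ru)(v)|\le Ckh^{-1}\|Gu\|_{O_{v,\beta}}+Ck\delta\|u\|.$$

For $b\ne0$, apply this to $u-W\Psi$, where $\Psi$ equals $b$ at $v$ and zero elsewhere. Then use (i), (ii) and $k\le h^{-1}$. $\square$

### 3.3 Embedding of a matrix

By Lemma 3.2, observing the state on $O_{v,\beta}$ imposes the equation $D^\beta\Psi(v)=0$. We now build a matrix from such equations. The layout is the space-time diagram of a systolic array in the sense of Kung and Leiserson [16]. Signals pass each other by means of additions, a standard device for planar circuits [20].

**Lemma 3.3.** *Let $A\in\mathbb Z^{n\times n}$ have entries of modulus less than $2^B$, and let $T\ge C_0nB$ with a suitable absolute integer $C_0$. In $\mathcal O(T^2)$ operations one can construct a set $\mathcal C$ of cells and distinct vertices $v_p,v_p'$, $p=1,\dots,n$, not in $\mathcal C$, with the following properties.*

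*(i) For each $x\in\mathbb R^n$ there is an array with $\Psi(v_p)=x_p$, $\Psi(v_p')=(Ax)_p$, $D^\beta\Psi(v)=0$ on $\mathcal C$, and $\|\Psi\|_\infty\le C_0n2^B\|x\|_\infty$.*

*(ii) Every array satisfies*

$$\Big|\Psi(v_p')-\sum_qa_{pq}\Psi(v_q)\Big|\le CnT2^B\max_{(v,\beta)\in\mathcal C}|D^\beta\Psi(v)|.$$

*Proof. Step 1: instructions.* We regard the odd columns as registers and the row index as time. One step leads from row $t$ to row $t+2$. An idle register is copied by two vertical edges. To reset the register in column $a$, we replace the first edge by the vertex $(a,t+1)$, which imposes $\Psi(a,t+1)=0$.

To add the register in column $a$ to that in column $a+2$, we replace the first vertical edge of the latter by three cells:

- the vertex $(a+1,t)$;
- the edge from $(a,t+1)$ to $(a+1,t+1)$;
- the square with columns $a+1,a+2$ and rows $t,t+1$.

These impose

$$\Psi(a+2,t+1)-\Psi(a+2,t)=\Psi(a+1,t+1)-\Psi(a+1,t)=\Psi(a,t).$$

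Exchanging the rows of the vertex and the edge gives subtraction, and reflection exchanges the roles of the two registers. Instructions on disjoint sets of registers can share a step. Each cell defines one new value from earlier ones, so the equations are consistent.

The sequence

$$r_3\gets r_3\mp r_2,\quad r_2\gets r_2+r_1,\quad r_3\gets r_3\pm r_2,\quad r_2\gets r_2-r_1$$

performs $r_3\gets r_3\pm r_1$ and restores $r_2$. Thus additions and subtractions between registers at bounded distance take $\mathcal O(1)$ steps.

*Step 2: the program.* We use $2n$ consecutive stations, each with four registers $X,Y,S,S'$. The vertex $v_p$ is register $X$ of station $p$ in the first row. All other registers are initialized to zero by vertex cells. There are $2n-1$ rounds.

A round first moves the contents of all $X$ one station to the right. For this, reset $S$, add to it the $X$ of the left neighbour, reset $X$, and add $S$ to it. In round $j$, station $n+p$ then holds $x_q$ with $q=n+p-j$, provided that $1\le q\le n$.

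In that case the station forms $a_{pq}x_q$ by Horner's rule. It resets $S$. For each binary digit of $|a_{pq}|$ it doubles $S$ with the help of a freshly reset $S'$, and adds $\pm X$ if the digit is one. Finally it adds $S$ to $Y$.

With even and odd stations working alternately, a round takes $\mathcal O(B)$ steps. Let $v_p'$ be the final position of $Y$ in station $n+p$. Setting unused entries of the array to zero gives (i).

*Step 3: errors.* Suppose that each equation is violated by at most $\eta$. Every instruction in Step 2, and every idle step, then changes the registers as intended up to an additive error $C\eta$. The values in $X$ are only moved, so their errors are at most $CT\eta$. Horner's rule starts from a reset and amplifies this by at most $C2^B$. At most $n$ such results are added to each $Y$. This gives (ii). $\square$

Now fix $k\ge B$ and take $T=C_0nk$ and $M=16k(T+1)$. Define the disjoint sets

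$$O'=\bigcup_{(v,\beta)\in\mathcal C}O_{v,\beta},\qquad O''=\bigcup_pO_{v_p',0}.$$

For $b\in\mathbb R^n$ let $y[b]$ equal $b_p\sigma(0)s$ on $O_{v_p',0}$ and zero elsewhere. Put $\xi(u)_p=(Ru)(v_p)$ and $\zeta(u)_p=(Ru)(v_p')$. Since $\sigma(0)=g(6h^{-2})$, all these objects can be computed in $\mathcal O(N)$ operations.

We write $a\preccurlyeq a'$ if $a\le C(2^BM)^Ca'$ with an absolute constant $C$. In particular, $C$ does not depend on $k$.

**Theorem 3.4.** *(a) For each $x\in\mathbb R^n$ there is $u_x\in\mathbb R^{I_0}$ such that $su_x=x_p$ on $I_{v_p}$, $su_x=(Ax)_p$ on $I_{v_p'}$, and*

$$\|u_x\|_\infty\le C_0n2^B\|x\|_\infty,\qquad\|Gu_x-y[Ax]\|_{O'\cup O''}\preccurlyeq\delta\|x\|.$$

*(b) For all $u\in\mathbb R^{I_0}$ and $b\in\mathbb R^n$,*

$$\|A\xi(u)-\zeta(u)\|\preccurlyeq\|Gu\|_{O'}+\delta\|u\|,$$

$$\|\zeta(u)-b\|\preccurlyeq\|Gu-y[b]\|_{O''}+\delta(\|u\|+\|b\|).$$

*Proof.* For (a), take $u_x=W\Psi$ with $\Psi$ from Lemma 3.3(i). Use Lemma 3.2(i), and sum Lemma 3.2(ii) over at most $4T^2$ cells. For (b), apply Lemma 3.2(iii) to the cells of $\mathcal C$ and to the vertices $v_p'$, and apply Lemma 3.3(ii) to the array $Ru$. $\square$

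## 4 Algorithmic consequences

### 4.1 Dense linear systems and linear programs

**Theorem 4.1.** *Let $B\ge\log_2(2n)$ be an integer, and let $A\in\mathbb Z^{n\times n}$ have entries of modulus less than $2^B$.*

*(a) Suppose that $(L_h)$ has an algorithm of exponent $\gamma$. If $\|A^{-1}\|\le2^B$ and $\|b\|\le1$, then $A^{-1}b$ can be computed up to the error $2^{-B}$ in $\mathcal O(n^{2\gamma}B^C)$ operations.*

*(b) Suppose that $(P_h)$ or $(S_h)$ has an algorithm of exponent $\gamma$. If $\|b\|_\infty\le2^B$ and $Ax\le b$ has a solution in $[0,1]^n$, then a point $x\in[0,1]^n$ with $Ax\le b+2^{-B}$ can be computed in $\mathcal O(n^{2\gamma}B^C)$ operations.*

*In each case a single call with $N=\mathcal O(n^2B^4)$ suffices.*

*Proof.* Take $k=C_1B$. Then $M\le CC_1^2nB^2\le CC_1^22^{3B}$ and $\delta=M\theta^{C_1B}$. We may therefore fix the integer $C_1$ so large that each of the finitely many bounds of the form $a\preccurlyeq\delta$ below implies $a\le2^{-B-2}$. We have $\log(1/\delta)=\mathcal O(B)$, so one call costs $\mathcal O(n^{2\gamma}B^C)$ operations.

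(a) Choose $I=I_0$, $O=O'\cup O''$, $y_d=y[b]$ and $\alpha=\varepsilon=\delta^2$. For $x=A^{-1}b$, Theorem 3.4(a) gives $J(u_x)\preccurlyeq\delta^2$. Every $\varepsilon$-solution $u$ thus has $J(u)\preccurlyeq\delta^2$, which implies

$$\|u\|\preccurlyeq1,\qquad\|Gu-y[b]\|_O\preccurlyeq\delta .$$

Theorem 3.4(b) yields $\|A\xi(u)-b\|\preccurlyeq\delta$, and hence $\|\xi(u)-x\|\preccurlyeq\delta$.

(b) Put $K_0=C_0n2^B$ and impose the control bounds

$$0\le su\le1\ \text{ on }I_{v_p},\qquad-K_0\le su\le b_p\ \text{ on }I_{v_p'},$$

together with $|u|\le K_0$ on the rest of $I_0$ and $u=0$ outside $I_0$. By Lemma 3.2(i), each admissible $u$ has $\xi(u)\in[0,1]^n$, $\zeta(u)\le b$ and $\|u\|\preccurlyeq1$. By Theorem 3.4(b), it suffices to find an admissible $u$ with $\|Gu\|_{O'}\preccurlyeq\delta$. If $x$ is a feasible point of the linear program, then $u_x$ is such a control.

For $(P_h)$, choose $O=O'$, $y_d=0$ and $\alpha=\varepsilon=\delta^2$. Every $\varepsilon$-solution satisfies $\|Gu\|_{O'}^2\le J(u_x)+\delta^2\preccurlyeq\delta^2$.

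For $(S_h)$, let $y_d=0$. Choose $\eta$ with $\delta\le\eta\preccurlyeq\delta$ such that $\|Gu_x\|_{O'}\le\eta/2$ for all $x\in[0,1]^n$. Impose $|Gu|\le\eta$ on $O'$ and the inactive bound $|Gu|\le2MK_0$ elsewhere. This instance is feasible, and every $\eta$-solution has the required property. $\square$

**Remark 4.2.** A linear objective can be added in (b) as a further inequality and treated by bisection. For polynomially bounded entries, condition number and inverse accuracy we have $B=\mathcal O(\log n)$. The reduction then uses only values of $\alpha$ and $\varepsilon$ that exceed a fixed power of $h$.

### 4.2 A direct solver and its optimality

Let $X=H^{-1}G_{OI}^\top$ be the solution operator of $(L_h)$. By a *block* of $X$ we mean a submatrix with at most $\sqrt N$ rows and at most $\sqrt N$ columns.

**Theorem 4.3.** *(a) Suppose that matrices of order $n$ can be multiplied by a bilinear algorithm in $\mathcal O(n^\omega)$ operations, $\omega>2$. Given the finite element matrices, $(L_h)$ can be solved exactly, and any block of $X$ can be computed, in $\mathcal O(m^\omega N^{\omega/2}\log N)$ operations.*

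*(b) Suppose that blocks of $X$ can be computed up to an entrywise error $\varepsilon$ within the operation count of Definition 2.2. Then two integer matrices of order $n$ with $B$-bit entries, $B\ge\log_2(2n)$, can be multiplied in $\mathcal O(n^{2\gamma}B^C)$ operations.*

*Proof.* (a) We use nested dissection [12, 18]. The optimality system for control, state and adjoint state is uniquely solvable. It has at most $2m+1$ unknowns per node of $\mathcal N$ and couples only neighbouring nodes. Multiplication by its transpose gives a positive definite system with couplings of range two, so no pivoting is needed.

Dissect $\mathcal N$ recursively by crosses of width two. On level $l$ there are $4^l$ boxes, each with a frontal matrix of order $\mathcal O(mM2^{-l})$. Block elimination has the exponent $\omega$, see [5]. The total cost is $C\sum_l4^l(mM2^{-l})^\omega=\mathcal O((mM)^\omega)$.

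To obtain a block, exempt from elimination the $\mathcal O(mM)$ unknowns at the selected nodes and their neighbours. Each frontal matrix grows by the number of exempt unknowns in its box. On one level these numbers sum to $\mathcal O(mM)$, so their $\omega$-th powers sum to $\mathcal O((mM)^\omega)$. Inverting the final Schur complement and applying it to the right-hand sides has the same cost.

(b) We use the classical observation [5] that $A_1A_2$ is the upper right corner of the inverse of

$$A=\begin{bmatrix}1&A_1&0\\0&1&A_2\\0&0&1\end{bmatrix}.$$

After replacing $n$ by $3n$ and $B$ by a constant multiple, the proof of Theorem 4.1(a) applies to $A$. It shows that column $p$ of $A^{-1}$ equals $\xi(Xy[e_p])$ up to $2^{-B-2}$. These vectors involve only the rows $\bigcup_pI_{v_p}$ and the columns $O''$ of $X$. Both sets have at most $n(3k+1)^2\le\sqrt N$ elements. From this block, computed with $\varepsilon=\delta$, we obtain all entries of $A^{-1}$ up to $1/4$ in $\mathcal O(N)$ operations. They are integers and can be recovered by bisection. $\square$

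### 4.3 An unconditional bound for preconditioners

**Definition 4.4.** A matrix indexed by nodes is *$r$-compressible* if, for all $a\in\mathbb R$ and $w>0$, its submatrix with columns $i_2\ge a$ and rows $i_2<a-w$ has rank at most $rM/w$.

Consider a sum over levels $l$ of terms of rank at most $r_0$, each of which couples two squares of side $2^{-l}M$ at distance $\mathcal O(2^{-l}M)$, with boundedly many terms per square. Only levels with $2^l\le CM/w$ cross a strip of width $w$, and each of them contributes $\mathcal O(2^l)$ terms. Such a matrix is therefore $\mathcal O(r_0)$-compressible. This covers additive multilevel preconditioners and $\mathcal H$-matrices with the standard partition. Splitting the strip shows that a product of $j$ matrices that are $r$-compressible is $j^2r$-compressible. Hence multiplicative cycles composed of polylogarithmically many such factors have polylogarithmic $r$.

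**Theorem 4.5.** *Let $h^4\le\alpha\le h^2$ and $I=I_0$. There is a set $O\subset\mathcal N$ such that every symmetric positive definite, $r$-compressible matrix $P$ satisfies*

$$\frac{\lambda_{\max}(PH)}{\lambda_{\min}(PH)}\ \ge\ \frac{c\,h\,\alpha^{-1/2}}{(r+m\log M)\log^4M}.$$

*The matrix $P$ may depend on $O$ and $\alpha$ in any way.*

*Proof.* Denote the left-hand side by $\kappa$. Choose $k=\lceil C_1\log M\rceil$ such that $\delta\le h^{10}$, and set

$$n=T=\lfloor M/(16k)\rfloor-1,\qquad L=\lfloor c_1h\alpha^{-1/2}k^{-2}\rfloor$$

with a small constant $c_1$. As $\kappa\ge1$, we may assume that $M$ is large and $L\ge2$. Then $L\le n$ and $n\ge M/(32k)$.

*Step 1: parallel wires.* Let $\mathcal C$ consist of all vertical edges between rows $1$ and $L$, and let $v_p=(p,1)$, $v_p'=(p,L)$. Define $O=O'\cup O''$, $y[b]$ and $\xi$ as in Section 3.3. Let $\|b\|=1$ and $y_d=y[b]$.

Consider the array that equals $b_p$ in the first $L$ rows of column $p$ and vanishes elsewhere. It has norm $\sqrt L$, so Lemma 3.2(i), (ii) give $\min J\le C\alpha k^2L$.

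Conversely, let $J(u)\le C\alpha k^2L$. Then $\|u\|\le Ck\sqrt L$. We sum Lemma 3.2(iii) along each column. Since each node lies in at most two of the sets involved, the Cauchy–Schwarz inequality gives

$$\|\xi(u)-b\|\le Ckh^{-1}\sqrt{L\,J(u)}+Ch^4\le Cc_1+Ch^4\le\tfrac12 . \tag{4.1}$$

In particular, $u$ cannot vanish on $\{i_2\le18k\}$.

*Step 2: compression of $G$.* Fix $w>0$. We construct a symmetric $\tilde G$ with $\|G-\tilde G\|\le\sqrt\alpha$ whose rank across each horizontal strip of width $w$ is at most $Cm(M/w)\log M$.

A sine transform in the first coordinate splits $G$ into $M-1$ modes. By (2.3), mode $j$ is

$$\sum_lw_l\,Y_l^{-1}\,\tfrac h3(2+E),\qquad Y_l=2h^{-1}(1-E)+\tau_l\tfrac h3(2+E),\qquad\tau_l\ge j^2+\mu_l .$$

As $Y_l$ is tridiagonal, each summand has rank at most two across a strip. Moreover, the condition number of $Y_l$ is at most $3+12/(\tau_lh^2)\le C(M/j)^2$. Chebyshev approximation of $Y_l^{-1}$, as in [8], replaces each summand by a polynomial in $E$ of degree at most $w$, with relative error $Ce^{-cwj/M}$. Such a polynomial does not cross the strip, and the norms of the summands add up to at most $g(1)\le1$. We make this replacement for $j>C(M/w)\log M$ and keep the other modes. This defines $\tilde G$.

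*Step 3: supports of Krylov vectors.* We use a support argument of the kind familiar from lower bounds for first-order methods [21]. Let $\nu=\lceil C\sqrt\kappa\log M\rceil$ and $w=kL/\nu$. Define $\tilde J$ and $\tilde H$ with $\tilde G$ in place of $G$. They agree with $J$ and $H$ up to a factor $3$, so $P\tilde H$ has condition number at most $9\kappa$.

Let $\tilde u$ be the $\nu$-th preconditioned conjugate gradient iterate for $\tilde J$, started at zero. Since $\tilde J(0)\le C$, the standard convergence estimate gives $\tilde J(\tilde u)\le\min\tilde J+\alpha$. Hence $J(\tilde u)\le C\alpha k^2L$, and (4.1) applies to $\tilde u$.

The vector $\tilde u$ lies in the span of

$$(P\tilde H)^jP\tilde G_{OI}^\top\, y[b],\qquad0\le j<\nu .$$

These vectors depend linearly on $b$. They arise from $y[b]$, which is supported in $\{i_2\ge16kL-3k\}$, by at most $3\nu$ applications of $P$ or $\tilde G$ and by pointwise operations. At each application, at most $C(r+m\log M)M/w$ homogeneous linear conditions on $b$ ensure that the lower bound for the support drops by no more than $w$.

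If all these conditions hold, then $\tilde u$ is supported in $\{i_2\ge13kL-3k\}$ and so vanishes on $\{i_2\le18k\}$. By Step 1, this is impossible for a unit vector $b$. The number of conditions is therefore at least $n$, that is,

$$C\nu^2(r+m\log M)\frac{M}{kL}\ge\frac M{32k}.$$

Inserting $\nu$ and $L$ proves the assertion. $\square$

## 5 Conclusions and Generalizations

For planar domains, boundary concentrated elements give a direct solver of almost optimal complexity for all $\alpha$ and all control and observation sets. We have shown that such a solver for the cube would solve dense linear systems in almost quadratic time. With control bounds it would do the same for dense linear programs. For boundary concentrated spaces, $\alpha=h^4$ and polylogarithmic $r$, an $r$-compressible preconditioner cannot in general reduce the condition number below $\sqrt N$, up to logarithms.

The same arguments apply to distributed control of the Poisson equation on the unit square with bilinear elements. There $g(\tau)=1/\tau$ and $m=1$, and (2.2) holds with $h^2$ in place of $h$. Theorems 4.1 and 4.3 are unchanged, and Theorem 4.5 holds with $h^2\alpha^{-1/2}$ for $h^6\le\alpha\le h^4$.

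The lower bounds are worst-case statements. They use a uniform mesh on $\Gamma_2$, a tensor product state space, and node sets that vary on the scale of the mesh. The reductions also require a high algebraic accuracy and, except for $(S_h)$, a small $\alpha$. They do not concern full observation with control bounds alone. It remains open whether similar bounds hold for isotropic boundary concentrated meshes, or for observation sets that are unions of elements with the tracking term integrated exactly.

## References

[1] L. Banjai, J. M. Melenk, R. H. Nochetto, E. Otárola, A. J. Salgado, and C. Schwab. Tensor FEM for spectral fractional diffusion. *Found. Comput. Math.*, 19:901–962, 2019.

[2] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[3] S. Beuchler, K. Hofer, D. Wachsmuth, and J.-E. Wurst. Boundary concentrated finite elements for optimal control problems with distributed observation. *Comput. Optim. Appl.*, 62:31–65, 2015.

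[4] S. Beuchler, C. Pechstein, and D. Wachsmuth. Boundary concentrated finite elements for optimal boundary control problems of elliptic PDEs. *Comput. Optim. Appl.*, 51:883–908, 2012. Also RICAM-Report 2010-04.

[5] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[6] L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

[7] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM*, 68(1), 2021.

[8] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

[9] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is as hard as linear programming. In *Proc. ICALP*, 2022.

[10] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365, 2021.

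[11] O. L. Elvetun and B. F. Nielsen. PDE-constrained optimization with local control and boundary observations: robust preconditioners. *SIAM J. Sci. Comput.*, 38, 2016.

[12] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[13] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[14] B. N. Khoromskij and J. M. Melenk. An efficient direct solver for the boundary concentrated FEM in 2D. *Computing*, 69:91–117, 2002.

[15] B. N. Khoromskij and J. M. Melenk. Boundary concentrated finite element methods. *SIAM J. Numer. Anal.*, 41:1–36, 2003.

[16] H. T. Kung and C. E. Leiserson. Systolic arrays (for VLSI). In *Sparse Matrix Proceedings 1978*. SIAM, 1979.

[17] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017.

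[18] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16:346–358, 1979.

[19] K.-A. Mardal, B. F. Nielsen, and M. Nordaas. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT*, 57:405–431, 2017.

[20] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.*, 30:223–225, 1981.

[21] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] J. Schöberl and W. Zulehner. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 29:752–773, 2007.
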